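# Arm-wise Privacy in Multi-armed Bandits: Index Policies and the Value of a Central Curator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private bandit algorithms usually privatise the data of each arm separately and then compare the results. We ask what this design loses against the best differentially private policy, which may combine raw data across arms. For independent arms with discounting, an index rule on arm-wise private messages earns a fraction $1-1/e$ of the optimal private surplus. This constant is the best possible at every privacy level $\epsilon>0$. For Bayesian regret under any product prior, we turn private policies into an arm-wise private policy with the same $\epsilon\le1$. The regret grows by a factor $O(\log T)$, and polynomial regret bounds are preserved up to a constant. These losses do not depend on $\epsilon$, the prior or the number of arms. For dependent arms, the regret can grow by a factor of order $\epsilon T/\log T$.

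## 1 Introduction

*Differential privacy* (DP) limits the influence of a single record on the output of an algorithm (Dwork et al., 2006). We express it through a property of functions.

**Definition 1 (Smoothness and Privacy).** A non-negative function of a sequence of records is *$\epsilon$-smooth* if replacing one record multiplies its value by at most $e^\epsilon$. An algorithm with countably many outputs is *$\epsilon$-DP* if the probability of each output is $\epsilon$-smooth.

Sums, averages and infima of $\epsilon$-smooth functions are $\epsilon$-smooth. A product of two of them is $2\epsilon$-smooth.

In a bandit problem, the records are the rewards and the output is the sequence of actions. Basu, Dimitrakakis and Tossou (2019) distinguish policies that are private as a whole from policies that only receive privatised inputs. Their second class contains two designs. One randomises every reward, and they give regret lower bounds for it. The other keeps private statistics about each arm. They do not analyse it separately, and it has become the standard way to build private stochastic bandit algorithms.

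The second design has its own trust model. Suppose that each treatment in a clinical trial is administered by a different hospital. Patients trust their own hospital, but not the other hospitals or the coordinator of the trial. Each hospital must then protect everything that it reports.

This leads to our question: *how much better could the trial be if one party were trusted with the data of all arms?* Existing results answer it only for particular reward families, where a specific algorithm happens to match a lower bound. We compare the two classes directly, including on problems where neither optimum is known.

**Our Contribution.** We define arm-wise privacy (Section 3) and give a mechanism that extracts private single-arm experiments from any private policy (Section 4). We then prove the comparisons in Table 1 (Section 5). The main new ingredients are an instance that forces the constant $1-1/e$ at every $\epsilon$, and a boosting argument that converts an approximation of reward into an approximation of regret.

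| Criterion | Arms | Arm-wise relative to central | Result |
|---|---|---|---|
| Discounted surplus | independent | exactly $1-1/e$ in the worst case, for every $\epsilon$ | Theorems 1, 2 |
| Bayesian regret | independent | $O(\log T)$; polynomial bounds kept up to a constant | Theorem 3 |
| Bayesian regret | dependent | can be $\Omega(\epsilon T/\log T)$ | Theorem 4 |

*Table 1: The price of privatising each arm separately. The regret rows assume $\epsilon\le1$.*

Section 6 discusses earlier work. Appendices A and B contain the full proofs.

## 2 Multi-armed Bandits

Each arm $i\in\{1,\dots,K\}$ has a *tape* $X_i=(X_{i,1},X_{i,2},\dots)$ with entries in $[0,1]$. Its $n$-th pull returns $X_{i,n}$. In round $t$, a policy selects an arm $a_t$ and observes the reward $r_t$. We use two criteria.

**Discounted surplus.** The tapes are independent and have arbitrary known laws. This includes the Markov arms of Gittins (1979). As in Whittle (1980), there is an outside option: an arm $0$ that always pays a known $\lambda\in[0,1]$. For $\gamma\in(0,1)$, the *surplus* of a policy is
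$$V(\pi)=\mathbb E\sum_{t\ge1}\gamma^{t-1}(r_t-\lambda).$$
For $\lambda=0$ this is the discounted reward. Without privacy, the Gittins index rule maximises $V$.

**Bayesian regret.** An environment $\theta=(\theta_1,\dots,\theta_K)$ of reward distributions is drawn from a known prior $Q$. Given $\theta$, all tape entries are independent and those of arm $i$ have law $\theta_i$. Let $\mu_i$ be the mean of $\theta_i$ and $\mu^*=\max_i\mu_i$. The regret is
$$\mathrm{Reg}(\pi,Q,T)=\mathbb E\sum_{t=1}^T(\mu^*-\mu_{a_t}).$$
We call $Q$ a *product prior* if the $\theta_i$ are independent. They need not be identically distributed or belong to a parametric family.

## 3 Central and Arm-wise Privacy: Definitions

We use the reward form of the definition of Basu et al. (2019). Their Lemma 1 shows that it is equivalent to the form based on all generated outcomes.

**Definition 2 (Central Privacy).** A policy $\pi$ is *$\epsilon$-DP* if, for every finite action sequence $a^t$, the product $\prod_{u\le t}\pi(a_u\mid a^{u-1},r^{u-1})$ is an $\epsilon$-smooth function of the rewards.

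An *arm-wise policy* consists of a controller and $K$ curators with independent randomness. The controller selects the arms. Only curator $i$ sees the rewards of arm $i$. Between pulls, the controller and the curators exchange finitely many messages from a countable alphabet.

A *transcript* $z$ lists the messages and actions up to some point. Grouping the conditional probabilities by speaker gives
$$\mathbb P(z\mid X_1,\dots,X_K)=f_0(z)\prod_{i=1}^Kf_i(z,X_i).\tag{1}$$

**Definition 3 (Arm-wise Privacy).** An arm-wise policy is *arm-wise $\epsilon$-DP* if $f_i(z,\cdot)$ is $\epsilon$-smooth for every $i\ge1$ and every finite transcript $z$. It is *one-way* if the controller sends no messages.

**Lemma 1.** An arm-wise $\epsilon$-DP policy is $\epsilon$-DP. Under a product prior, the posterior of $\theta$ given a transcript is again a product.

For a fixed $\epsilon$, let $V^{\rm c}$ and $V^{\rm a}$ be the suprema of the surplus over central and arm-wise private policies. Let $B^{\rm c}(T)$ and $B^{\rm a}(T)$ be the corresponding infima of the regret. Lemma 1 gives $V^{\rm a}\le V^{\rm c}$ and $B^{\rm a}\ge B^{\rm c}$.

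## 4 Mechanisms for Achieving Arm-wise Privacy

A curator cannot run a central policy on the true data, because it sees only one arm. It can run the policy against invented competitors.

**Definition 4 (Rehearsal).** In a *rehearsal* of $\pi$, curator $i$ secretly simulates $\pi$, with substitute tapes for the other arms drawn from a public law. Whenever the simulation selects $i$, the curator requests a real pull and supplies its reward. The decision to stop, and any final report, depend only on the simulated actions and on an independent auxiliary random variable.

**Lemma 2 (Privacy of Rehearsals).** If $\pi$ is $\epsilon$-DP, the probability of any finite sequence of messages in a rehearsal is $\epsilon$-smooth in the real rewards. A curator that runs consecutive procedures with this property, each on fresh rewards, satisfies Definition 3.

Rehearsals of different arms are uncoordinated, so several arms may claim the same slot, or none may. The standard correlation-gap inequality bounds the resulting loss (Agrawal et al., 2010; Yan, 2011).

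**Lemma 3 (Correlation Gap).** Let $Y_i$ be independent Bernoulli$(p_i)$ variables with $\sum_ip_i\le1$, and let $u_i\ge0$. Then
$$\mathbb E\max_iu_iY_i\ge(1-1/e)\sum_ip_iu_i.$$

## 5 Bounds for Arm-wise Private Bandits

### 5.1 Discounted Surplus

Gittins' theorem says that an optimal policy can evaluate independent arms one at a time. We determine how much of this survives when the evaluations must be private.

**Theorem 1 (Private Index Policies).** Let the tapes be independent and let $\pi$ be $\epsilon$-DP. There is a one-way arm-wise $\epsilon$-DP policy $\pi'$ with
$$V(\pi')\ge(1-1/e)\,V(\pi).$$
It always pulls an arm of largest index. The index of each arm is constant until its curator withdraws it.

*Proof Sketch.* The delays that $\pi$ imposes on an arm can be replaced by a random withdrawal time, which the curator generates by a rehearsal. Lemma 3 then applies to the discounted time shares of the arms.

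Once these curators are fixed, the controller faces independent arms whose states are their message histories. The Gittins rule for those arms therefore has the same guarantee.

**Theorem 2 (Tightness at Every Privacy Level).** For every $\epsilon>0$ and $\delta>0$, there is an instance with independent tapes for which $V^{\rm c}>0$ and
$$V^{\rm a}\le(1-1/e+\delta)\,V^{\rm c}.$$

This holds with unrestricted interaction. In particular, no rule that ranks arms by separately privatised indices is optimal in general.

*Proof Sketch.* An arm is worth pursuing only if the likelihood ratio in its favour is close to the largest value that privacy permits. A central policy can arrange that exactly one arm attains this value. By (1), separate curators behave like independent trials, and with probability about $1/e$ none of them succeeds.

### 5.2 Bayesian Regret

Losing a constant fraction of the reward would mean linear regret, so Theorem 1 does not control regret. We instead remove a constant fraction of the remaining regret many times. Define the *gap* of a prior by
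$$g(Q)=\mathbb E\mu^*-\max_i\mathbb E\mu_i.$$

**Lemma 4 (Improvement Step).** Let $\epsilon\le1$, let $Q$ be a product prior with gap $g$, and let $\pi$ be $\epsilon$-DP. For a horizon $H$, put $\rho=\mathrm{Reg}(\pi,Q,H)/H$. There is an arm-wise $\epsilon$-DP experiment that lasts at least $4H$ rounds, has expected regret at most $6Hg$, and leaves a posterior $Q'$ with
$$\mathbb E\,g(Q')\le\frac{95}{96}\,g+\frac\rho4 .$$

*Proof Sketch.* Call the arm with the best prior mean the incumbent. The other arms rehearse $\pi$ against a substitute for it. A typical substitute can be useless, because the gap may come from rare environments in which the incumbent is poor. The incumbent's curator therefore first reports the order of magnitude of the probability that $\pi$ would abandon it. We damp this report so that its mistakes can be charged to the regret of $\pi$. The report determines the substitute.

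**Theorem 3 (Regret Transfer).** There is an absolute constant $C$ with the following property. For every product prior $Q$ and every $\epsilon\in(0,1]$, one arm-wise $\epsilon$-DP policy $\pi'$ satisfies, for all $T$,
$$\mathrm{Reg}(\pi',Q,T)\le C\sum_{j=0}^{\lfloor\log_2T\rfloor}B^{\rm c}(2^j).$$

Monotonicity of $B^{\rm c}$ and a geometric sum give two consequences.

**Corollary 1.** Under the same assumptions,
$$B^{\rm c}(T)\le B^{\rm a}(T)\le C(1+\log_2T)\,B^{\rm c}(T).$$
If $B^{\rm c}(H)\le AH^\alpha$ for all $H\le T$ and some $\alpha\in(0,1]$, then $B^{\rm a}(T)\le(2C/\alpha)AT^\alpha$.

### 5.3 Dependent Arms

Independence cannot be dropped from Theorem 3.

**Theorem 4 (Separation).** For every $\epsilon\in(0,1]$ and $T\ge2$, there is a prior on two arms such that
$$B^{\rm c}(T)=O\!\left(\frac{\log T}{\epsilon\sqrt T}\right)\qquad\text{and}\qquad B^{\rm a}(T)\ge\frac{\sqrt T}{128}.$$

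*Proof Sketch.* The rewards of each arm carry a binary string, and the inner product of the two strings identifies the better arm. A central policy privatises this one bit. Separate curators cannot reveal enough to compute it.

### 5.4 Discussion

The two designs that Basu et al. (2019) group together behave differently. Randomising each reward multiplies the minimax regret by a factor of order $1/\epsilon$ at long horizons. Privatising each arm has, for independent arms, a price that is bounded uniformly in $\epsilon\le1$ and $K$.

Corollary 1 also transfers lower bounds. For a product prior, a bound proved for arm-wise policies, where the factorisation (1) is available, holds for all $\epsilon$-DP policies up to a factor $O(\log T)$.

## 6 Existing Results for Private and Non-private Bandits

**Private Bandits.** The private UCB and elimination algorithms of Mishra and Thakurta (2015), Sajed and Sheffet (2019) and Azize and Basu (2022) add noise to per-arm sums. The latter two match, in order, the privacy cost in the lower bound of Shariff and Sheffet (2018). The closest result to ours is that of Azize et al. (2025). For Bernoulli rewards and $T\to\infty$, their algorithms of this type come within a factor arbitrarily close to one of the central lower bound. That is sharper than Theorem 3 in its setting. Theorem 3 covers every reward family, product prior and horizon. We know of no earlier comparison of this generality.

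**Multi-party Privacy.** Definition 3 is multi-party DP with one party per arm. McGregor et al. (2010) used the factorisation of transcripts and the inner product to separate two-party from central privacy. Theorem 4 adapts their idea. Kairouz, Oh and Viswanath (2015) showed that non-interactive randomised response is optimal when each party holds one bit. The moment identity in the proof of Theorem 2 is in the same spirit. The central policy in that proof follows the distance-to-instability idea of Thakurta and Smith (2013).

**Decomposition of Bandit Policies.** Splitting a policy into single-arm policies and running them in sequence is a known technique (Guha and Munagala, 2007; Farias and Madan, 2011). Chawla, Christou and Dang (2025) relate such commitments to the correlation gap. Theorem 1 applies this technique, with the observation that it preserves privacy. Those works approximate reward and do not consider privacy, so they do not yield Theorem 2 or Theorem 3.

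## 7 Discussion and Future Work

We determined the worst-case value of a central curator for discounted independent arms, bounded it for Bayesian regret, and showed that dependence can make it polynomial in the horizon.

Three questions remain open. We do not know whether the logarithm in Corollary 1 is needed when the regret grows subpolynomially. The tapes in Theorem 2 are not conditionally i.i.d., so the constant may be better for Bayesian Bernoulli arms. Finally, our policies use the prior, and we make no claim about their running time.

## Appendix A. Proofs of Sections 3 and 4 (Definitions and Mechanisms)

**Proof of Lemma 1.** Fix the action sequence. Each reward is then a specified entry of one tape, so changing it affects one factor of (1). Summing over the transcripts with these actions proves privacy. Averaging (1) over the tapes given $\theta$ gives a likelihood that is a product over arms, which proves the second claim. ∎

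**Proof of Lemma 2.** Condition on the substitute tapes and the auxiliary variable. A finite message sequence corresponds to a prefix-free set of finite simulated action sequences. In each of these, a given real reward occupies at most one round. Its probability is therefore $\epsilon$-smooth by Definition 2. Summing and averaging proves the first claim.

For the second claim, a fixed transcript determines which tape entries each procedure uses. The factor $f_i$ is a product over procedures, and each entry occurs in at most one term. ∎

**Proof of Lemma 3.** For $u>0$, let $s(u)=\sum_{i:u_i>u}p_i\le1$. Then
$$\mathbb P(\max_iu_iY_i>u)\ge1-e^{-s(u)}\ge(1-1/e)\,s(u).$$
Integrate over $u$. ∎

## Appendix B. Proofs of Section 5 (Bounds for Arm-wise Private Bandits)

### B.1 Proofs for Discounted Surplus

**Proof of Theorem 1.**

**Step 1: Withdrawal times.** Curator $i$ rehearses $\pi$, drawing the substitute tapes from their true laws. By independence, its tape and the simulated actions have the same joint law as in a real run of $\pi$.

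Let $t_n$ be the simulated round of the $n$-th pull of $i$. Put $D_n=\gamma^{t_n-n}$, with $D_n=0$ if that pull never occurs. This sequence is non-increasing and lies in $[0,1]$.

The curator draws $U$ uniformly from $(0,1)$ and requests an $n$-th pull exactly when $D_n>U$. Given $U$, deciding this takes finitely many simulated rounds and only the first $n-1$ rewards. At its first refusal it withdraws the arm. Let $\tau_i\le\infty$ be the number of pulls that it requests. Lemma 2 shows that the curator is private.

Since $\mathbb P(U<D_n\mid X_i,D_n)=D_n$,
$$v_i:=\mathbb E\sum_{n\le\tau_i}\gamma^{n-1}(X_{i,n}-\lambda)=\mathbb E\sum_n\gamma^{t_n-1}(X_{i,n}-\lambda),$$
$$p_i:=1-\mathbb E\gamma^{\tau_i}=(1-\gamma)\,\mathbb E\sum_n\gamma^{t_n-1}.$$
Hence $\sum_iv_i=V(\pi)$ and $\sum_ip_i\le1$.

**Step 2: The index rule.** Discard the arms with $v_i\le0$. Give each remaining arm the index $u_i=v_i/p_i$, and relabel so that these indices are non-increasing. Play the arms in this order, each until it is withdrawn. Then play arm $0$, which has index zero.

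The pairs $(X_i,\tau_i)$ are independent. With independent $Y_i\sim\mathrm{Bernoulli}(p_i)$, we therefore have
$$V(\pi')=\sum_iu_ip_i\prod_{j<i}(1-p_j)=\mathbb E\max_iu_iY_i\ge(1-1/e)\,V(\pi),$$
by Lemma 3. ∎

**Proof of Theorem 2.**

**Step 1: The instance.** Take integers $m>n\ge1$ and a small $p>0$. Define
$$\Lambda=e^{\epsilon n},\qquad K_0=(1+e^{-\epsilon})\Lambda,\qquad K=\lceil K_0\rceil,\qquad c=\frac{p\Lambda e^{-2\epsilon}}{1-p},$$
$$\gamma=1-m^{-1/2},\qquad u=\gamma^{m-1},\qquad\eta=\gamma^{2m},\qquad\lambda=\frac{uc}{\sum_{k=1}^m\gamma^{k-1}}.$$
The arms have independent types $h_i\sim\mathrm{Bernoulli}(p)$. The first $n$ entries of tape $i$ equal $\eta h_i$. Its $m$-th entry equals $h_i$, and all its other entries are zero.

Below, $o(1)$ refers to $m\to\infty$ with $n$ and $p$ fixed. In this limit, $\gamma\to1$, $\gamma^m\to0$ and $\lambda=o(u)$.

**Step 2: A central policy.** Pull every arm $n$ times and count its non-zero rewards. Let $\ell$ be the difference between the two largest counts.

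If $\ell=0$, choose an arm $J$ uniformly. Otherwise choose the leader with probability $\phi(\ell)=e^{\epsilon\ell}/K$, and divide the remaining probability equally among the other arms. Pull $J$ until it has had $m$ pulls, then play arm $0$.

Changing one reward changes $\ell$ by at most one. It leaves the leader unchanged unless $\ell=0$ before or after the change. Moreover $\phi(\ell)\le1/(1+e^{-\epsilon})$, which is equivalent to
$$1-\phi(\ell)\ge e^{-\epsilon}\bigl(1-\phi(\ell-1)\bigr).$$
The policy is therefore $\epsilon$-DP.

If exactly one arm has type $1$, it is chosen with probability $\Lambda/K$. Thus
$$V^{\rm c}/u\ge\gamma^{Kn}\,\mathbb P(h_J=1)-c-Kn\lambda/u\ge p(1-p)^{K-1}\Lambda-c-o(1).\tag{2}$$

**Step 3: Reduction to one decision.** Consider any arm-wise $\epsilon$-DP policy. At most one of the arms $1,\dots,K$ receives its $m$-th pull before round $2m$. If there is one, call it $J$, let $t$ be that round, and stop the transcript $z$ just before the reward is drawn. Otherwise stop $z$ after round $2m-1$. In either case, $z$ depends only on the first $m-1$ entries of the tapes.

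Put $D=\gamma^{t-m}\le1$, which is determined by $z$. For $k\le m$, the $k$-th pull of $J$ has discount at least $D\gamma^{k-1}$. These pulls therefore forgo at least $Duc$ from arm $0$, and the last one earns $Duh_J$. All other rewards from arms $1,\dots,K$ contribute at most $Kn\eta+K\gamma^{2m-1}=o(u)$. Consequently
$$V/u\le\sum_z\bigl[\mathbb P(z,h_J=1)-c\,\mathbb P(z)\bigr]^++o(1),\tag{3}$$
where the sum is over the transcripts for which $J$ exists.

**Step 4: Likelihood ratios.** Let $s^j$ be the tape consisting of $j$ copies of $\eta$ followed by zeros. Let $\mathbb P_0$ be the law of $z$ when every tape is $s^0$. Define
$$L_i^j=\frac{f_i(z,s^j)}{f_i(z,s^0)},\qquad W_i=\frac{L_i^n-e^{-\epsilon}L_i^{n-1}}{\Lambda(1-e^{-2\epsilon})}.$$
Smoothness gives $e^{-\epsilon}L_i^n\le L_i^{n-1}\le e^\epsilon L_i^n$ and $L_i^j\le e^{\epsilon j}$. It follows that
$$0\le W_i\le1,\qquad L_i^n-\Lambda e^{-2\epsilon}\le\Lambda(1-e^{-2\epsilon})W_i.\tag{4}$$

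Smoothness also implies that the law of $z$ has the same support for all tapes. By (1), $\prod_iL_i^{j_i}$ is then the density of such a law with respect to $\mathbb P_0$, so it has mean one. Expanding the products gives $\mathbb E_0\prod_{i\in I}W_i=K_0^{-|I|}$ for every set of arms $I$. Hence
$$\mathbb E_0\max_iW_i\le1-\mathbb E_0\prod_i(1-W_i)=1-(1-1/K_0)^K.\tag{5}$$

**Step 5: Conclusion.** Separate the cases in which zero, one, or at least two arms have type $1$. By the definition of $c$,
$$\mathbb P(z,h_J=1)-c\,\mathbb P(z)\le p(1-p)^{K-1}\,\mathbb P_0(z)\bigl(L_J^n-\Lambda e^{-2\epsilon}\bigr)+\mathbb P\Bigl(z,\sum_ih_i\ge2\Bigr).$$
Combining this with (3), (4) and (5) gives
$$V^{\rm a}/u\le p\Lambda(1-e^{-2\epsilon})\bigl[1-(1-1/K_0)^K\bigr]+K^2p^2+o(1).$$
By (2), $V^{\rm c}/u\ge p\Lambda(1-e^{-2\epsilon})-O(p^2)-o(1)$ for fixed $n$. Let $m\to\infty$, then $p\to0$, and finally $n\to\infty$. The resulting bound on $V^{\rm a}/V^{\rm c}$ tends to $1-1/e$. ∎

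### B.2 Proofs for Bayesian Regret

**Proof of Lemma 4.** Let $b$ maximise $\mathbb E\mu_b$, so that $g=\mathbb E(\mu^*-\mu_b)$. Let $J$ be the action of $\pi$ in a uniformly random round among the first $H$. Then $\rho=\mathbb E(\mu^*-\mu_J)$.

**Step 1: The policy seen from the incumbent.** For $s\in[0,1]^H$, let $\mathbb P_s$ describe a run of $\pi$ in which arm $b$ has tape $s$ and the other arms are drawn from $Q$. For real $\xi$, define
$$d(s)=\mathbb P_s(J\ne b),\qquad y(s)=\mathbb E_s[\mu_J\mid J\ne b],\qquad A(\xi,s)=\mathbb E_s\bigl[(\xi-\mu_J)^+\mathbf 1\{J\ne b\}\bigr].$$
Conditioning on the distributions and tapes of the other arms shows that $d$ and $A(\xi,\cdot)$ are $\epsilon$-smooth.

If $d$ vanishes at one point, it vanishes everywhere. In that case $\rho=g$, and pulling $b$ for $4H$ rounds without any report proves the lemma. We may therefore assume $d>0$.

Jensen's inequality gives
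$$A(\xi,s)\ge d(s)\,(\xi-y(s))^+.\tag{6}$$
Let $S$ consist of $H$ rewards from arm $b$. Since the other arms are independent of $(\theta_b,S)$,
$$\mathbb E\bigl[d(S)(y(S)-\mu_b)\bigr]=\mathbb E(\mu_J-\mu_b)=g-\rho,\qquad\mathbb E A(\mu_b,S)=\mathbb E(\mu_b-\mu_J)^+\le\rho.\tag{7}$$

**Step 2: The incumbent's report.** For each integer $k\ge0$ such that $d(s)\ge2^{-k}$ for some $s$, define
$$y_k=\sup\{y(s):d(s)\ge2^{-k}\},\qquad w_k(s)=\min\Bigl\{2^kd(s),\frac1{2^kd(s)}\Bigr\},$$
$$c_k(s)=\min\Bigl\{1,\ \inf_{\xi>y_k}\frac{A(\xi,s)}{2^{-k}(\xi-y_k)}\Bigr\},\qquad q_k(s)=\frac{c_k(s)\,w_k(s)}6.$$
Let $k(s)$ be the integer for which $x=2^{k(s)}d(s)$ lies in $[1,2)$. Summing two geometric series gives $\sum_kw_k(s)\le x+2/x\le3$. Hence $\sum_kq_k(s)\le1/2$.

The controller pulls $b$ for $4H$ rounds. Its curator secretly draws an ordered sample $S$ of $H$ of these rewards, uniformly without replacement. Given $\theta_b$, this sample is i.i.d., so (7) applies to it. The curator reports $\kappa=k$ with probability $q_k(S)$, and reports $\bot$ otherwise.

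**Step 3: The report is private.** Both $c_k$ and $w_k$ are $\epsilon$-smooth. Thus $q_k$ and $q=\sum_kq_k$ are $2\epsilon$-smooth. Since $q\le1/2$, neighbouring $s,s'$ satisfy
$$\frac{1-q(s)}{1-q(s')}\le1+(1-e^{-2\epsilon})\frac{q(s')}{1-q(s')}\le2-e^{-2\epsilon}\le e^{2\epsilon}.$$
The report is therefore $2\epsilon$-DP as a function of $S$.

Subsampling restores the level $\epsilon$ by the usual argument (see Balle et al., 2018). Fix a report and change one of the $4H$ rewards. Let $P,P'$ be the probabilities of the report before and after the change, given that this reward is sampled. Let $P''$ be its probability given that the reward is not sampled.

Exchanging the reward for a uniformly chosen unsampled one shows that $P\le e^{2\epsilon}P''$. Also $P\le e^{2\epsilon}P'$. Hence $P-P'\le(e^{2\epsilon}-1)\min(P',P'')$, and
$$P+3P''\le\Bigl(1+\frac{e^{2\epsilon}-1}4\Bigr)(P'+3P'')\le e^\epsilon(P'+3P'').$$
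The last inequality uses $e^\epsilon+1\le4$.

**Step 4: The report is useful.** For $k=k(s)$ we have $y_k\ge y(s)$ and $d(s)/2\le2^{-k}\le d(s)$. By (6), $c_k(s)=1$, so $q_k(s)\ge1/12$.

For every $k$ and $\xi$, the definition of $c_k$ gives
$$q_k(s)\,2^{-k}(\xi-y_k)^+\le\frac{w_k(s)}6\,A(\xi,s).$$
We keep the positive part of the term $k(s)$ and bound all the negative parts in this way. This yields
$$\sum_kq_k(s)\,2^{-k}(y_k-\xi)\ge\frac{d(s)(y(s)-\xi)}{24}-\frac{A(\xi,s)}2.$$
Put $\xi=\mu_b$ and $s=S$, and take expectations. Write $m_\kappa=\mathbb E[\mu_b\mid\kappa]$. By (7),
$$\mathbb E\bigl[2^{-\kappa}(y_\kappa-m_\kappa)^+\mathbf 1\{\kappa\ne\bot\}\bigr]\ge\frac{g-\rho}{24}-\frac\rho2\ge\frac g{24}-\rho.\tag{8}$$

**Step 5: The other arms.** The experiment ends unless $\kappa=k\ne\bot$ and $y_k>m_k$. In that case, the controller chooses a public tape $s^*$, depending only on $k$, such that
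$$d(s^*)\ge2^{-k},\qquad y(s^*)-m_k\ge\frac{y_k-m_k}2.$$
Each curator $i\ne b$ in turn rehearses $\pi$ for $H$ simulated rounds. It uses $s^*$ for arm $b$ and draws the other substitutes from $Q$. It requests $N_i\le H$ pulls. It then reports the indicator $Y_i$ that a uniformly random simulated round selected $i$. Step 3 and Lemma 2 show that the experiment is arm-wise $\epsilon$-DP.

Condition on $\kappa=k$. The triples $(\theta_i,N_i,Y_i)$ for $i\ne b$ are independent of one another and of $\theta_b$. Each has the law of the corresponding triple under $\mathbb P_{s^*}$. Hence $\mathbb E[N_i\mid\theta_i]=H\,\mathbb E[Y_i\mid\theta_i]$, and
$$\sum_{i\ne b}\mathbb EY_i=d(s^*)\le1,\qquad\sum_{i\ne b}\mathbb E[Y_i\mu_i]=d(s^*)\,y(s^*).\tag{9}$$

Let $u_i=(\mathbb E[\mu_i\mid Y_i=1]-m_k)^+$, with $u_i=0$ if $\mathbb EY_i=0$. Consider recommending an arm that maximises $u_iY_i$, or recommending $b$ if this maximum is zero. By Lemma 3 and (9), the expected mean of the recommendation exceeds $m_k$ by
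$$\mathbb E\max_{i\ne b}u_iY_i\ge\tfrac12\,d(s^*)\bigl(y(s^*)-m_k\bigr)\ge\tfrac14\,2^{-k}(y_k-m_k).$$
If the experiment ended early, recommend $b$. The arm with the best posterior mean is at least as good as this recommendation. Averaging over $\kappa$ and using (8),
$$\mathbb E\,g(Q')\le g-\frac14\Bigl(\frac g{24}-\rho\Bigr)=\frac{95}{96}\,g+\frac\rho4.$$

**Step 6: The cost.** The pulls of $b$ have expected regret $4Hg$.

Condition again on a report $k$ for which the other arms are tested. Put $g_k=\mathbb E\mu^*-m_k\ge0$ and $\mu^*_{-i}=\max_{j\ne i}\mu_j$. We split the regret of a pull as
$$\mu^*-\mu_i=(\mu^*_{-i}-\mu_i)+(\mu^*-\mu^*_{-i}).$$
The variable $\mu^*_{-i}$ is independent of $N_i$ and is at most $\mu^*$. Using (9) and $y(s^*)>m_k$,
$$\sum_{i\ne b}\mathbb E\bigl[N_i(\mu^*_{-i}-\mu_i)\bigr]\le H\,d(s^*)\bigl(\mathbb E\mu^*-y(s^*)\bigr)\le Hg_k.$$
At most one of the differences $\mu^*-\mu^*_{-i}$ is non-zero, and for $i\ne b$ it is at most $\mu^*-\mu_b$. Therefore
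$$\sum_{i\ne b}\mathbb E\bigl[N_i(\mu^*-\mu^*_{-i})\bigr]\le Hg_k.$$
The non-negative quantity $\mathbb E[\mu^*-\mu_b\mid\kappa]$ has mean $g$. The total expected regret is thus at most $4Hg+2Hg$. ∎

**Proof of Theorem 3.** A policy for one round uses no data, so $B^{\rm c}(1)=g(Q)$. If this is zero, always pulling the arm with the best prior mean has zero regret. Otherwise $B^{\rm c}$ is positive, and we can choose $\epsilon$-DP policies $\pi_j$ with $\mathrm{Reg}(\pi_j,Q,2^j)\le2B^{\rm c}(2^j)$.

**Step 1: The policy.** In phase $j=0,1,\dots$, apply Lemma 4 a total of $144$ times, with $H=2^j$ and $\pi=\pi_j$. Each application uses fresh rewards and the current posterior, which is a product by Lemma 1. The controller forwards the transcript, so that the curators can compute this posterior. The policy is arm-wise $\epsilon$-DP by Lemma 2.

**Step 2: The gaps.** Bayesian regret is linear in the prior, and the posterior averages to $Q$. In every application during phase $j$, we therefore have $\mathbb E\rho\le2B^{\rm c}(2^j)/2^j$.

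Let $G_j$ be the expected gap at the start of phase $j$. Since $(95/96)^{144}\le1/4$, Lemma 4 gives
$$G_{j+1}\le\frac{G_j}4+\frac{48\,B^{\rm c}(2^j)}{2^j}.$$
Equivalently, $2^{j+1}G_{j+1}\le\frac12\,2^jG_j+96B^{\rm c}(2^j)$. Let $\ell=\lfloor\log_2T\rfloor$. Summing, and using $G_0=B^{\rm c}(1)$,
$$\sum_{j=0}^\ell2^jG_j\le194\sum_{j=0}^\ell B^{\rm c}(2^j).$$

**Step 3: The regret.** By Jensen's inequality, the expected gap never increases. Phase $j$ therefore has expected regret at most $144\cdot6\cdot2^jG_j$.

Phase $\ell$ alone lasts more than $T$ rounds, and the regret of every round is non-negative. The regret of the first $T$ rounds is thus at most that of phases $0,\dots,\ell$. This proves the theorem with $C=864\cdot194$. ∎

### B.3 Proof for Dependent Arms

**Proof of Theorem 4.**

**Step 1: The prior.** Put $\Delta=1/(8\sqrt T)$, and choose $n$ with $2^{-n/2}e^{2\epsilon T}\le1/2$. Draw $x,y$ independently and uniformly from $\{0,1\}^n$, and set $\sigma=(-1)^{\langle x,y\rangle}$. Let $\bar x,\bar y\in[0,1)$ be the corresponding binary fractions. The two arms pay
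$$\frac{\mathrm{Bernoulli}(\frac12+\sigma\Delta)+\Delta\bar x}2\qquad\text{and}\qquad\frac{\mathrm{Bernoulli}(\frac12-\sigma\Delta)+\Delta\bar y}2.$$
The sign $\sigma$ identifies the better arm, and the difference of the means lies between $\Delta/2$ and $3\Delta/2$. Each reward determines the string of its arm.

**Step 2: A central policy.** Pull each arm $\ell=\lceil2\epsilon^{-1}\ln T\rceil$ times and pair the rewards. Count the pairs that decode to $\sigma=1$, decoding malformed rewards in any fixed way. Add Laplace noise of scale $1/\epsilon$. Commit to arm $1$ if the result exceeds $\ell/2$, and to arm $2$ otherwise.

The count has sensitivity one, so the policy is $\epsilon$-DP. It errs with probability at most $e^{-\epsilon\ell/2}\le1/T$. Its regret is at most $\frac32\Delta(\ell+1)$.

**Step 3: Arm-wise policies.** Let $z$ be the transcript of all $T$ rounds. Average the two curator factors in (1) over the Bernoulli variables. This gives functions $F_1(x)$ and $F_2(y)$, defined for each $z$ and each value of $\sigma$. By smoothness, each varies by a factor of at most $e^{\epsilon T}$. We have
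$$\mathbb P(z,\sigma)=\tfrac12f_0(z)\,\mathbb E_{x,y}\bigl[F_1(x)F_2(y)\bigl(1+\sigma(-1)^{\langle x,y\rangle}\bigr)\bigr].$$
The matrix with entries $(-1)^{\langle x,y\rangle}$ has operator norm $2^{n/2}$. Hence
$$\bigl|\mathbb E\,F_1F_2(-1)^{\langle x,y\rangle}\bigr|\le2^{-n/2}\sqrt{\mathbb EF_1^2\;\mathbb EF_2^2}\le\tfrac12\,\mathbb EF_1\,\mathbb EF_2.$$
It follows that $\mathbb P(z,\sigma)\ge\frac12\mathbb P'(z,\sigma)$, where under $\mathbb P'$ the sign $\sigma$ is uniform and independent of $(x,y)$.

Under $\mathbb P'$, the chain rule bounds the KL-divergence between the laws of $z$ for the two signs by
$$T\,\mathrm{kl}\bigl(\tfrac12+\Delta,\tfrac12-\Delta\bigr)\le\frac{4T\Delta^2}{1/4-\Delta^2}\le\frac4{15}.$$
By Pinsker's inequality, their total variation distance is below $1/2$. In each round, the wrong arm is therefore selected with probability at least $1/4$ under $\mathbb P'$, and at least $1/8$ under $\mathbb P$. The regret is at least $T\Delta/16=\sqrt T/128$. ∎
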